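\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Sharp global stability conditions for the generalized TCP-RED dynamical model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized TCP-RED model of Amig\'o et al., the average queue size at a router evolves under an interval mapping that depends on an averaging weight $0<w<1$ and on the parameters $\alpha,\beta$ of a beta distribution. The known conditions for the global stability of its fixed point are only sufficient, and they require the nonlinear segment of the mapping to be invariant. We obtain conditions that are necessary and sufficient. Suppose that $\beta\geq1$ and $w\leq4(\alpha+1)/(3(\alpha+2))$; the latter bound is $8/9$ for conventional RED and is void for $\alpha\geq2$. If the mapping is continuous, then the fixed point is globally stable exactly when its multiplier is at least $-1$. If it is discontinuous, then one more inequality, at a single explicit point, is needed. For $\alpha<2$ the bound on $w$ is optimal, and for $\beta<1$ no positive bound suffices. For arbitrary $\alpha$, $\beta$ and $w$ we give necessary and sufficient conditions of a less explicit kind. The main tool is a Schwarzian-type criterion for averaged mappings with an optimal, weight-dependent constant.
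\end{abstract}

\section{Introduction}\label{sec-1}

A router regulates the length of its queue indirectly: it drops packets, and the transmission control protocol (TCP) at the sources responds by slowing down. In Random Early Detection (RED) \cite{FJ}, the drop probability is a function of a moving average of the queue size. The weight $w$ of this average has to be large enough for the router to react quickly, but not so large that the queue oscillates. Since a burst of traffic can leave the buffer in any state, one would like to know for which weights \emph{every} initial state returns to equilibrium.

Ranjan, Abed and La \cite{RAL} described this feedback loop by an interval mapping and studied its local stability, bifurcations and chaos. Amig\'o, Duran, Gim\'enez, Mart\'inez-Bonastre and Valero \cite{ADGMV} analyzed a generalization in which the linear drop law is replaced by a beta distribution function with parameters $\alpha,\beta$; see also the survey \cite{AGMV} and the algorithms in \cite{GMAMV}. Their mapping $f$ has two affine branches and, between them, a nonlinear branch defined on an interval called the core. The main results of \cite{ADGMV} (Theorems 13, 16 and 19--21 in the arXiv numbering) are sufficient conditions for the fixed point $q^*$ to attract all orbits. They require the core to be invariant and $f$ to be monotonic or unimodal on it, together with further conditions on $f'$, the turning point or the Schwarzian derivative. Invariance alone confines $w$ to a range that shrinks to zero as the buffer grows.

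In this paper we replace those conditions by necessary and sufficient ones, with no invariance assumption. Set
\begin{equation}\label{what}
\widehat w(\alpha)=\frac{4(\alpha+1)}{3(\alpha+2)},
\end{equation}
and suppose that $\beta\geq1$ and $w\leq\widehat w(\alpha)$. Note that $\widehat w(\alpha)>2/3$ for all $\alpha>0$, while practical weights are about $0.2$ or less \cite{ADGMV}. We prove that a continuous $f$ is globally stable if and only if $f'(q^*)\geq-1$ (Theorem~\ref{main-cont}). A discontinuous $f$ is globally stable if and only if, in addition, one explicit point is mapped below the upper threshold of RED (Theorem~\ref{main-disc}). The first equivalence fails for suitable system parameters if $\widehat w(\alpha)<w<1$, and it fails for arbitrarily small weights if $\beta<1$ (Theorem~\ref{sharp}). All values of $\alpha$, $\beta$ and $w$ are covered by Proposition~\ref{crit-cont} and Theorem~\ref{crit-disc}, whose conditions are still necessary and sufficient but must be checked over an interval.

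The passage from local to global stability under a negative Schwarzian derivative goes back to Allwright \cite{All} and Singer \cite{Sin}. Liz and Franco \cite{LF} studied convex combinations of such mappings with the identity. The closest general work is that of Franco, Per\'an and Segura \cite{FPS} on continuous mappings $q\mapsto q+wH(q)$ with $H$ decreasing. We take from them the function $W$ of Section~\ref{sec-3}, and the equivalence in Proposition~\ref{crit-cont} is essentially their criterion applied to RED. To make it explicit we prove a Schwarzian-type theorem whose constant depends on the weight (Theorem~\ref{schwarz}), along with a matching inequality for the incomplete beta function (Proposition~\ref{beta}). The proof of the former follows the idea of enveloping by M\"obius mappings \cite{Cull,LPRTT}, with power functions as envelopes. The discontinuous case needs a separate argument, because there, in contrast with Coppel's theorem \cite{Cop}, the absence of 2-cycles does not imply global stability.

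Section~\ref{sec-2} recalls the model and Section~\ref{sec-3} derives its basic properties. Section~\ref{sec-4} shows when local stability rules out 2-cycles. The main results are in Section~\ref{sec-5}, first for continuous and then for discontinuous mappings. Section~\ref{sec-6} contains the proof of sharpness and two examples, and Section~\ref{sec-7} concludes.

\section{The generalized RED dynamical model}\label{sec-2}

Let $B$ be the buffer size, $q_{\min}$ and $q_{\max}$ the thresholds of RED, and $w$ the averaging weight. The other network data enter through two positive constants: $A_1$, proportional to the number of connections, and $A_2$, the bandwidth-delay product. We assume throughout that
\begin{equation}\label{standing}
\alpha,\beta>0,\qquad 0<w<1,\qquad 0\leq q_{\min}<q_{\max}<B,\qquad A_1<A_2+q_{\max}.
\end{equation}
Write
\[
I(z)=\frac{\int_0^z s^{\alpha-1}(1-s)^{\beta-1}\,ds}{\int_0^1 s^{\alpha-1}(1-s)^{\beta-1}\,ds},\qquad
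g(z)=I(z)^{-1/2},\qquad z(q)=\nu(q-q_{\min}),\qquad \nu=\frac1{q_{\max}-q_{\min}}.
\]
The model of \cite{ADGMV} is $q_{n+1}=f(q_n)$, with $f:[0,B]\to[0,B]$ given by
\begin{equation}\label{model}
f(q)=\begin{cases}
(1-w)q+wB&\text{if }0\leq q\leq\theta_l,\\
(1-w)q+w\bigl(A_1g(z(q))-A_2\bigr)&\text{if }\theta_l<q<\theta_r,\\
(1-w)q&\text{if }\theta_r\leq q\leq B.
\end{cases}
\end{equation}
The endpoints of the core $(\theta_l,\theta_r)$ are determined by
\[
I(z(\theta_l))=\Bigl(\frac{A_1}{A_2+B}\Bigr)^2,\qquad
I(z(\theta_r))=\min\Bigl\{1,\Bigl(\frac{A_1}{A_2}\Bigr)^2\Bigr\}.
\]
Conventional RED \cite{RAL} is the case $\alpha=\beta=1$.

If $A_1\leq A_2$, then $f$ is continuous. If $A_1>A_2$, then $\theta_r=q_{\max}$, and $f$ jumps down at that point by $w(A_1-A_2)$. The last inequality in \eqref{standing} is the condition for $f$ to have a fixed point \cite[Theorem 6]{ADGMV}. This point $q^*$ is unique, lies in the core, and solves $A_1g(z(q))=q+A_2$, so it depends neither on $w$ nor on $B$. We call $f$ \emph{globally stable} if $f^n(q)\to q^*$ for every $q\in[0,B]$.

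\section{Basic properties}\label{sec-3}

It is convenient to remove the jump first. Let $\delta=\max\{A_1-A_2,0\}$ and define on $\mathbb R$
\[
G(q)=\begin{cases}
B&\text{if }q\leq\theta_l,\\
A_1g(z(q))-A_2&\text{if }\theta_l<q<\theta_r,\\
\delta&\text{if }q\geq\theta_r,
\end{cases}
\qquad H(q)=G(q)-q,\qquad F(q)=q+wH(q).
\]
Then $G$ is continuous and nonincreasing, and $F$ maps both $[0,B]$ and $[0,B)$ into themselves. We have $f=F$ on $[0,\theta_r)$, and on all of $[0,B]$ if $A_1\leq A_2$. On the core, $G$ is the restriction of an unbounded real analytic function on $(q_{\min},q_{\max})$. Hence neither $G$ nor $F$ is affine on any subinterval of the core.

The function $H$ is a decreasing homeomorphism of $\mathbb R$ that vanishes at $q^*$. Let $Q=H^{-1}$ and, following \cite{FPS},
\begin{equation}\label{W}
W(t)=\frac{Q(-t)-Q(t)}{t},\qquad t>0.
\end{equation}
This function is continuous and does not depend on $w$. We also set
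\[
t_l=H(\theta_l)=B-\theta_l,\qquad t_r=-H(\theta_r)=\theta_r-\delta,\qquad \tau=\min\{t_l,t_r\}>0.
\]
Thus $[Q(t),Q(-t)]\subset[\theta_l,\theta_r]$ for $0<t\leq\tau$.

\begin{proposition}\label{basic}
\begin{description}
\item[(a)] If $q\neq q^*$ and $t=|H(q)|$, then $|H(F(q))|-t$ has the same sign as $w-W(t)$.
\item[(b)] If $W(t)=w$, then $\{Q(t),Q(-t)\}$ is a 2-cycle of $F$ contained in $(0,B)$.
\item[(c)] The function $t\mapsto t(W(t)-w)$ is strictly increasing on $[\tau,\infty)$ and tends to $+\infty$.
\end{description}
\end{proposition}

\begin{proof}
Put $x=Q(t)$ and $y=Q(-t)$. Then $|H|<t$ on $(x,y)$, $|H|=t$ at $x$ and $y$, and $|H|>t$ elsewhere. Moreover,
\[
F(x)>x,\qquad F(y)<y,\qquad F(x)-y=x-F(y)=t(w-W(t)).
\]
This proves (a) and shows that $\{x,y\}$ is a 2-cycle if $W(t)=w$. In that case $y=x+wt<x+t=G(x)\leq B$ and $x=y-wt>y-t=G(y)\geq0$, which proves (b).

For $t\geq t_l$ we have $Q(t)=B-t$, so $t(W(t)-w)=Q(-t)-B+(1-w)t$. For $t\geq t_r$ we have $Q(-t)=\delta+t$, so $t(W(t)-w)=\delta-Q(t)+(1-w)t$. As $Q$ is decreasing, (c) follows.
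\end{proof}

We turn to the derivatives of $g$ on $(0,1)$. As in \cite{ADGMV}, let
\[
J=\frac{I'}{I},\qquad h=\frac{I''}{I'}=\frac{\alpha-1}{z}-\frac{\beta-1}{1-z}.
\]
Since $g'=-\frac12I^{-3/2}I'<0$, the function $m=-g''/g'$ satisfies
\begin{equation}\label{m}
m=\tfrac32J-h,\qquad g'''/g'=m^2-m'.
\end{equation}
Introduce $j=zJ>0$, $k=z(J-h)$ and $v=(\beta-1)z^2/(1-z)^2$. From $J'=J(h-J)$ we get $z^2J'=-jk$, while $z^2h'=-(\alpha-1+v)$. Therefore
\begin{equation}\label{jk}
zm=\frac j2+k,\qquad -z^2m'=\frac32jk-\alpha+1-v.
\end{equation}
As $z\to0$ we have $j\to\alpha$, $k\to1$ and $v\to0$. So, for all $\alpha,\beta>0$,
\begin{equation}\label{limit}
\lim_{z\to0}\frac{g'g'''}{(g'')^2}=1+\frac2{\alpha+2}=3-\frac32\widehat w(\alpha).
\end{equation}
For $\beta\geq1$ and $\alpha\leq2$, this limit turns out to be the supremum over $(0,1)$.

\begin{proposition}\label{beta}
If $\beta\geq1$, then on $(0,1)$
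\[
g''>0\qquad\text{and}\qquad \frac{g'g'''}{(g'')^2}\leq1+\max\Bigl\{\frac12,\frac2{\alpha+2}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Consider
\[
R(z)=\frac1{j}=\frac{I(z)}{zI'(z)}=\int_0^1s^{\alpha-1}\Bigl(\frac{1-sz}{1-z}\Bigr)^{\beta-1}ds.
\]
For $0\leq s\leq1$ we have $0\leq s/(1-sz)\leq1/(1-z)$. Hence $\ln(1-sz)-\ln(1-z)$ is a nonnegative, nondecreasing and convex function of $z$. Since $\beta\geq1$, it follows that $R\geq1/\alpha$, that $R$ is nondecreasing, and, by H\"older's inequality, that $\ln R$ is convex. Now $(\ln R)'=J-h-1/z$, so $z(\ln R)'=k-1$ and $z^2(\ln R)''=\alpha+v-jk$. We obtain
\begin{equation}\label{three}
j\leq\alpha,\qquad k\geq1,\qquad jk\leq\alpha+v.
\end{equation}
In particular $m>0$ by \eqref{jk}, that is, $g''>0$. Since $v\geq0$, \eqref{jk} and \eqref{three} also give
\begin{equation}\label{mprime}
-z^2m'\leq jk+1-\frac\alpha2.
\end{equation}

If $\alpha\geq2$, then $-z^2m'\leq jk\leq\frac12(j/2+k)^2=\frac12(zm)^2$.

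If $\alpha\leq2$, then $(1-j/2)(k-1)\geq0$ by \eqref{three}, which means that $2zm\geq jk+2$. Hence
\[
\frac{(zm)^2}{1+\alpha/2}\geq2zm-\Bigl(1+\frac\alpha2\Bigr)\geq jk+1-\frac\alpha2\geq-z^2m'.
\]
In both cases the claim follows, because $g'g'''/(g'')^2=1-m'/m^2$ by \eqref{m}.
\end{proof}

\section{Local stability and 2-cycles}\label{sec-4}

The multiplier of the fixed point is $f'(q^*)=1-2w/w_{\mathrm{bif}}$, where
\begin{equation}\label{wbif}
w_{\mathrm{bif}}=\frac{2}{1-G'(q^*)}=\frac{2}{1+\frac\nu2(q^*+A_2)J(z(q^*))}=\lim_{t\to0}W(t).
\end{equation}
So $f'(q^*)\geq-1$ if and only if $w\leq w_{\mathrm{bif}}$, and $q^*$ is locally attracting if $w<w_{\mathrm{bif}}$.

Define the \emph{weighted Schwarzian derivative}
\begin{equation}\label{Sw}
S_wG=\frac{G'''}{G'}-\Bigl(3-\frac32w\Bigr)\Bigl(\frac{G''}{G'}\Bigr)^2.
\end{equation}
For $w=1$ this is the usual Schwarzian derivative, and the condition $S_wG\leq0$ becomes weaker as $w$ decreases. On the core, $S_wG(q)=\nu^2S_wg(z(q))$.

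This expression governs the behavior of $W$ near $0$. Indeed, $W(t)=-2Q'(0)-\frac13Q'''(0)t^2+O(t^4)$, and $Q'''(0)$ is the value of $(3(H'')^2-H'H''')/(H')^5$ at $q^*$. If $w=w_{\mathrm{bif}}$, then $H'(q^*)=-2/w$ and $G'(q^*)=-(2-w)/w$, and we find
\begin{equation}\label{expansion}
W(t)=w-\frac{w^3(2-w)}{48}\,S_wG(q^*)\,t^2+O(t^4).
\end{equation}
We are going to show that the sign of $S_wG$ controls $W$ also away from $0$. The proof rests on an inequality for power functions.

Let $r=2-\frac32w>0$ and
\[
\psi(X)=\int_1^X\bigl(1-s^{-1/r}\bigr)\,ds,\qquad X\geq0,
\]
where $\psi(0)$ may be $+\infty$. This function decreases strictly to $0$ on $[0,1]$ and increases strictly to $+\infty$ on $[1,\infty)$. For $e>0$, the set $\{X\geq0:\psi(X)\leq e\}$ is therefore an interval $[X_e,Y_e]$ with $0\leq X_e<1<Y_e$. Here $\psi(Y_e)=e$, and $\psi(X_e)=e$ unless $e>\psi(0)$, in which case $X_e=0$.

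\begin{lemma}\label{power}
If $0<w<1$, then $X_e+Y_e-2<(2-w)e$ for all $e>0$.
\end{lemma}

\begin{proof}
The function $e\mapsto X_e+Y_e-2$ is continuous, tends to $0$ as $e\to0$, and is differentiable for $e\neq\psi(0)$. Fix such an $e$, and put $\lambda=-dX_e/de\geq0$ and $\mu=dY_e/de>1$. It suffices to prove that $\mu-\lambda<2-w$. Implicit differentiation gives
\[
X_e=\Bigl(\frac{\lambda}{\lambda+1}\Bigr)^r,\qquad Y_e=\Bigl(\frac{\mu}{\mu-1}\Bigr)^r.
\]
The first formula holds also for $e>\psi(0)$, since then $X_e=\lambda=0$.

Let $a=1-w/2$ and $b=w/2$, so that $a>b>0$, $a+b=1$, $r+1=3a$ and $2-r=3b$. Substituting $s=\bigl(\frac{\xi-a}{\xi+b}\bigr)^r$ in $\psi(X_e)$ and $s=\bigl(\frac{\xi+a}{\xi-b}\bigr)^r$ in $\psi(Y_e)$, we obtain
\[
\psi(X_e)=r\int_{\lambda+a}^\infty\frac{d\xi}{(\xi-a)^{3b}(\xi+b)^{3a}},\qquad
\psi(Y_e)=r\int_{\mu-a}^\infty\frac{d\xi}{(\xi+a)^{3b}(\xi-b)^{3a}}.
\]
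For $\xi>a$ the first integrand exceeds the second, because the logarithm of their quotient is
\[
3b\ln\frac{\xi+a}{\xi-a}-3a\ln\frac{\xi+b}{\xi-b}
=6ab\sum_{i=1}^\infty\frac{a^{2i}-b^{2i}}{(2i+1)\xi^{2i+1}}>0.
\]
Thus $\mu-a\geq\lambda+a$ would imply $e=\psi(Y_e)<\psi(X_e)\leq e$. We conclude that $\mu-\lambda<2a=2-w$.
\end{proof}

In the next theorem, $G$ need not come from the RED model.

\begin{theorem}\label{schwarz}
Let $0<w<1$. Let $G$ be continuous and not affine on $[x,y]$, and of class $C^3$ on $(x,y)$. Suppose that
\begin{description}
\item[(i)] $G'<0$ and $S_wG\leq0$ on $(x,y)$,
\item[(ii)] $G$ has a fixed point $q^*\in(x,y)$ with $1-w+wG'(q^*)\geq-1$, and
\item[(iii)] $G(x)-x=y-G(y)=t$.
\end{description}
Then $y-x>wt$. In particular, $\{x,y\}$ is not a 2-cycle of $q\mapsto(1-w)q+wG(q)$.
\end{theorem}

\begin{proof}
By (ii) and (iii),
\begin{equation}\label{halves}
\int_x^{q^*}(1+|G'|)\,dq=\int_{q^*}^y(1+|G'|)\,dq=t.
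\end{equation}
Let $u=\bigl(\frac{w}{2-w}|G'|\bigr)^{-r}$. Then $u''=-ru\,S_wG\geq0$ by (i), and $u(q^*)\geq1$ by (ii). With $c=u'(q^*)$, convexity gives $u(q)\geq T(q):=1+c(q-q^*)$. Hence, wherever $T(q)>0$,
\begin{equation}\label{envelope}
w(1+|G'(q)|)\leq w+(2-w)T(q)^{-1/r}=2-(2-w)\psi'(T(q)).
\end{equation}

If $c=0$, this reads $w(1+|G'|)\leq2$. Equality cannot hold throughout, as $G$ is not affine. Integration over $[x,y]$ yields $2wt<2(y-x)$.

Let now $c\neq0$, and suppose that $y-x\leq wt$. Write $T([x,y])=[X,Y]$, so that $X<1<Y$ and $Y-X\leq|c|wt$. Integrating \eqref{envelope} over $T^{-1}([1,Y])$ and using \eqref{halves}, we get
\[
Y-X\leq|c|wt\leq2(Y-1)-(2-w)\psi(Y).
\]
With $e=(X+Y-2)/(2-w)$, this says that $\psi(Y)\leq e$. So $e>0$ and $Y\leq Y_e$. If $X>0$, we may also integrate \eqref{envelope} over $T^{-1}([X,1])$, which gives
\[
Y-X\leq|c|wt\leq2(1-X)+(2-w)\psi(X).
\]
This says that $\psi(X)\geq e$, so $X\leq X_e$. If $X\leq0$, then $X\leq X_e$ trivially. In either case
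\[
(2-w)e=X+Y-2\leq X_e+Y_e-2,
\]
contrary to Lemma~\ref{power}.
\end{proof}

\begin{corollary}\label{cor}
In the RED model, suppose that $w\leq w_{\mathrm{bif}}$ and that $S_wg\leq0$ on $(z(\theta_l),z(\theta_r))$. Then $W(t)>w$ for all $t>0$. The condition on $S_wg$ holds whenever $\beta\geq1$ and $w\leq\widehat w(\alpha)$.
\end{corollary}

\begin{proof}
For $0<t\leq\tau$, apply Theorem~\ref{schwarz} with $x=Q(t)$ and $y=Q(-t)$. For $t>\tau$, use Proposition~\ref{basic}(c). Finally, the bound in Proposition~\ref{beta} equals $3-\frac32\min\{1,\widehat w(\alpha)\}$, which is at most $3-\frac32w$ if $w\leq\widehat w(\alpha)$.
\end{proof}

\begin{remark}
By \eqref{expansion}, Theorem~\ref{schwarz} becomes false if the constant $3-\frac32w$ in \eqref{Sw} is increased. Its dependence on $w$ matters already for conventional RED, where $G'G'''=\frac53(G'')^2$. There the usual Schwarzian derivative of $G$ is positive, and that of $f$ is positive wherever $|G'|>10(1-w)/w$. The condition $3(H'')^2-H'H'''>0$, used in \cite{FPS} to make $W$ increasing, fails wherever $|G'|\leq5/4$. By contrast, $S_wG\leq0$ holds on the whole core as soon as $w\leq8/9$.
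\end{remark}

\section{Global stability}\label{sec-5}

In each of the two cases below, we first give a criterion valid for all parameters satisfying \eqref{standing}, and then make it explicit by means of Corollary~\ref{cor}.

\subsection{Continuous case}

The next proposition adapts the criterion of \cite{FPS}. We include a proof, which also covers weights that change in time.

\begin{proposition}\label{crit-cont}
Let $A_1\leq A_2$. Then $f$ is globally stable if and only if $W(t)>w$ for all $0<t\leq\tau$. In that case, every sequence $q_{n+1}=(1-w_n)q_n+w_nG(q_n)$ with $q_0\in[0,B]$, $0<w_n\leq w$ and $\sum w_n=\infty$ converges to $q^*$.
\end{proposition}

\begin{proof}
Here $f=F$ on $[0,B]$. If $W\leq w$ somewhere, then $W=w$ somewhere by Proposition~\ref{basic}(c) and continuity. So $f$ has a 2-cycle by Proposition~\ref{basic}(b).

Conversely, let $W>w$ on $(0,\tau]$, and hence on $(0,\infty)$. By Proposition~\ref{basic}(a), applied with the weight $w_n$, the sequence $|H(q_n)|$ is nonincreasing. Suppose that its limit $t$ is positive. Then no $q_n$ lies in $(Q(t),Q(-t))$, an interval of length $tW(t)>wt$. For large $n$ we have $|q_{n+1}-q_n|=w_n|H(q_n)|<tW(t)$, so the sequence eventually stays on one side of this interval. From then on its steps have a constant sign and length at least $w_nt$, which is impossible for a bounded sequence. Thus $H(q_n)\to0$, that is, $q_n\to q^*$.
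\end{proof}

\begin{theorem}\label{main-cont}
Let $A_1\leq A_2$, $\beta\geq1$ and $w\leq\widehat w(\alpha)$. Then $f$ is globally stable if and only if $w\leq w_{\mathrm{bif}}$.
\end{theorem}

\begin{proof}
If $f$ is globally stable, let $t\to0$ in Proposition~\ref{crit-cont} and use \eqref{wbif}. The converse follows from Corollary~\ref{cor} and Proposition~\ref{crit-cont}.
\end{proof}

\begin{remark}\label{light}
For $\beta<1$ the same equivalence holds under light load. If $w<\widehat w(\alpha)$, then by \eqref{limit} there is $\zeta\in(0,1)$, depending only on $\alpha$, $\beta$ and $w$, such that $S_wg\leq0$ on $(0,\zeta)$. If $A_1\leq A_2\sqrt{I(\zeta)}$, then $z(\theta_r)\leq\zeta$ and the preceding proof applies.
\end{remark}

\subsection{Discontinuous case}

Let now $A_1>A_2$, so that $\theta_r=q_{\max}$. A state $y\geq q_{\max}$ is sent to $(1-w)y$, which is below $F(y)$. The orbit may then climb for several steps, jump over $q^*$, and reach $q_{\max}$ again. The second condition below excludes the periodic orbits that arise in this way.

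\begin{theorem}\label{crit-disc}
Let $A_1>A_2$. Then $f$ is globally stable if and only if
\begin{description}
\item[(C1)] $W(t)>w$ for all $0<t<t_r$, and
\item[(C2)] $F^n((1-w)y)<y$ for all $y\in[q_{\max},B]$ and all $n\geq0$.
\end{description}
If \textup{(C1)} holds, it suffices to check \textup{(C2)} for $n\leq n_0:=\lfloor B/(wt_r)\rfloor$.
\end{theorem}

\begin{proof}
(i) Suppose that (C1) fails. If $W(t)=w$ for some $t<t_r$, then the 2-cycle of Proposition~\ref{basic}(b) lies in $(0,q_{\max})$, so it is a 2-cycle of $f$. Otherwise $W<w$ on all of $(0,t_r)$. By Proposition~\ref{basic}(a), $|H(f(q))|>|H(q)|$ for all $q\neq q^*$ near $q^*$, so an orbit can converge to $q^*$ only by landing on it. Each branch of $f$ is analytic and nonconstant, hence $q^*$ has at most countably many iterated preimages. In both cases $f$ is not globally stable.

(ii) Assume (C1) from now on. By continuity and Proposition~\ref{basic}(c), $W\geq w$ on $(0,\infty)$. So $|H|$ is nonincreasing along the orbits of $F$, and in particular
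\begin{equation}\label{peak}
x\geq q^*\quad\Longrightarrow\quad F^n(x)\leq x\ \text{ for all }n\geq0.
\end{equation}

We claim that an orbit of $f$ contained in $[0,q_{\max})$ converges to $q^*$. It is an orbit of $F$. If it stays below $q^*$, it increases to a fixed point of $F$, which must be $q^*$. Otherwise it visits $[q^*,q_{\max})$, so $|H|$ tends along it to a limit $t<t_r$. Any accumulation point $x$ satisfies $|H(F(x))|=|H(x)|=t$. By (C1) and Proposition~\ref{basic}(a), this forces $t=0$.

(iii) For $y\in[q_{\max},B]$ put $x_n=F^n((1-w)y)$. Then $x_n=f^{n+1}(y)$ up to and including the first index $n$ with $x_n\geq q_{\max}$, and for all $n$ if there is no such index. Suppose that it exists. By \eqref{peak}, $x_n$ is the largest term of the sequence and $x_i<q^*$ for $i<n$. Moreover, $H(x_i)\geq|H(x_n)|\geq t_r$ for $i<n$, so $nwt_r\leq x_n-x_0\leq B$. Thus $n\leq n_0$, which proves the last assertion of the theorem. It also shows that the continuous function
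\[
\phi(y)=\max_{0\leq n\leq n_0}F^n((1-w)y),\qquad q_{\max}\leq y\leq B,
\]
has the following property: the $f$-orbit of $y$ returns to $[q_{\max},B]$ if and only if $\phi(y)\geq q_{\max}$, and then $\phi(y)$ is its first return.

(iv) Since $F$ maps $[0,B)$ into itself, $\phi(B)<B$. If (C2) fails, then $\phi(y)\geq y$ for some $y$, so $\phi$ has a fixed point in $[q_{\max},B]$. This is a periodic point of $f$ other than $q^*$. If (C2) holds, then by compactness $\phi(y)\leq y-\varepsilon$ for some $\varepsilon>0$ and all $y$. So every orbit of $f$ visits $[q_{\max},B]$ only finitely often, and it converges to $q^*$ by (ii).
\end{proof}

If $G$ is convex on the core, (C2) reduces to one inequality. Let $L(q)=(1-w)q+wB$, so that $F\leq L$, with equality on $(-\infty,\theta_l]$. The points
\[
\ell_i=L^i((1-w)q_{\max})=B-(1-w)^i\bigl(B-(1-w)q_{\max}\bigr),\qquad i\geq0,
\]
increase to $B$, and $\ell_i<q_{\max}$ if and only if $i<\chi(w)$, where
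\[
\chi(w)=\frac{\ln\bigl(1+wq_{\max}/(B-q_{\max})\bigr)}{-\ln(1-w)}.
\]
The last of them below $q_{\max}$ is the \emph{test point}
\begin{equation}\label{test}
\widehat q=B-(1-w)^{\lceil\chi(w)\rceil-1}\bigl(B-(1-w)q_{\max}\bigr).
\end{equation}

\begin{proposition}\label{convex}
Let $A_1>A_2$. Suppose that \textup{(C1)} holds and that $G$ is convex on the core. Then \textup{(C2)} holds if and only if $f(\widehat q)<q_{\max}$.
\end{proposition}

\begin{proof}
Let $U=\{q\leq q_{\max}:F(q)\geq q_{\max}\}$. We must show that (C2) fails if and only if $\widehat q\in U$. The mapping $F$ is increasing on $(-\infty,\theta_l]$ and convex on $[\theta_l,q_{\max}]$, with $F(q_{\max})<q_{\max}$. So, if $U$ is not empty, then
\[
U=[u_-,u_+],\qquad L(u_-)=q_{\max},\qquad u_-\leq\theta_l\leq u_+<q_{\max}.
\]
In this case $\widehat q\geq u_-$, while the points $\ell_i$ that precede $\widehat q$ are smaller than $u_-$. Hence $\widehat q$ belongs to the $F$-orbit of $(1-w)q_{\max}$. Consequently, if $\widehat q\in U$, then (C2) fails at $y=q_{\max}$.

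Conversely, suppose that (C2) fails at $y$. Put $x_i=F^i((1-w)y)$, and let $n\geq1$ be the first index with $x_n\geq y$. By \eqref{peak}, $x_0<\dots<x_{n-1}<q^*$. Thus $x_{n-1}\in U$, while the earlier points are smaller and do not belong to $U$. They lie to the left of $u_-$, where $F=L$. It follows that
\[
\ell_{n-1}\leq L^{n-1}(x_0)=x_{n-1}\leq u_+<q_{\max}
\]
and
\[
y\leq x_n\leq L^n(x_0)=\ell_n+(1-w)^{n+1}(y-q_{\max}).
\]
The last line gives $\ell_n\geq q_{\max}$. Therefore $\widehat q=\ell_{n-1}$, and $u_-\leq\widehat q\leq u_+$.
\end{proof}

\begin{theorem}\label{main-disc}
Let $A_1>A_2$, $\beta\geq1$ and $w\leq\widehat w(\alpha)$. Then $f$ is globally stable if and only if
\[
w\leq w_{\mathrm{bif}}\qquad\text{and}\qquad f(\widehat q)<q_{\max}.
\]
\end{theorem}

\begin{proof}
By \eqref{wbif} and Corollary~\ref{cor}, (C1) is equivalent to $w\leq w_{\mathrm{bif}}$. By Proposition~\ref{beta}, $G$ is convex on the core. Apply Theorem~\ref{crit-disc} and Proposition~\ref{convex}.
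\end{proof}

\section{Sharpness and examples}\label{sec-6}

Multiplying $q$, $q_{\min}$, $q_{\max}$, $B$, $A_1$ and $A_2$ by a common factor does not change the dynamics, so the constructions below use arbitrary units. We show first that the restrictions on $w$ and $\beta$ in Theorem~\ref{main-cont} cannot be relaxed.

\begin{theorem}\label{sharp}
Fix $\alpha,\beta>0$ and suppose that either
\begin{description}
\item[(a)] $\alpha<2$ and $\widehat w(\alpha)<w<1$, or
\item[(b)] $\beta<1$ and $w>0$ is sufficiently small.
\end{description}
Then the remaining parameters can be chosen, subject to \eqref{standing} and $A_1<A_2$, so that $w<w_{\mathrm{bif}}$ and $f$ has a 2-cycle.
\end{theorem}

\begin{proof}
Let $\sigma=2/w-1>1$. We first find $z_0\in(0,1)$ such that
\begin{equation}\label{z0}
S_wg(z_0)>0,\qquad \sigma(g(z_0)-1)>z_0|g'(z_0)|.
\end{equation}
In case (a) every small $z_0$ will do, by \eqref{limit} and because
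\[
\frac{g-1}{z|g'|}=\frac{2(1-\sqrt I)}{j}\longrightarrow\frac2\alpha>1\qquad(z\to0).
\]
In case (b), $|g'|\to\infty$ at both ends of $(0,1)$. The positive function $(g')^{-2}$ therefore tends to $0$ at both ends and cannot be convex. Its second derivative is $2(g')^{-4}(3(g'')^2-g'g''')$, so $g'g'''>3(g'')^2$ at some $z_0$ independent of $w$. At this point the first inequality in \eqref{z0} holds for every $w$, and the second holds for all small $w$.

Now take
\[
q_{\max}=q_{\min}+1,\qquad B=q_{\max}+1,\qquad A_1=\frac{\sigma}{|g'(z_0)|},\qquad A_2=A_1g(z_0)-q_{\min}-z_0.
\]
By \eqref{z0}, $A_1<A_2$ if $q_{\min}>0$ is small. The fixed point is $q^*=q_{\min}+z_0$, and $G'(q^*)=-\sigma$, so $w_{\mathrm{bif}}=w$. By \eqref{expansion}, $W(t_0)<w$ for some $t_0>0$.

Decrease $A_1$ slightly, keeping the above formula for $A_2$. Then $q^*$ does not move and $w_{\mathrm{bif}}$ becomes larger than $w$. The inequalities $A_1<A_2$ and $W(t_0)<w$ persist, since $H$ and its inverse depend continuously on $A_1$. By \eqref{wbif}, $W(t)=w$ for some $t\in(0,t_0)$, and Proposition~\ref{basic}(b) gives a 2-cycle.
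\end{proof}

\begin{example}
Invariance of the core, on which the global stability results of \cite{ADGMV} rest, implies $f(\theta_l)\leq\theta_r$, that is,
\begin{equation}\label{old}
w\leq\frac{\theta_r-\theta_l}{B-\theta_l}.
\end{equation}
Take $\alpha=\beta=1$ and the network data of \cite{ADGMV}: $A_1=2265.8$, $A_2=3852$, $B=2000$, $q_{\min}=500$ and $q_{\max}=1500$. Then $\theta_l\simeq649.9$, $q^*\simeq743.1$ and $\theta_r\simeq846.0$, and the bound \eqref{old} is about $0.145$. By Theorem~\ref{main-cont}, global stability holds up to and including $w_{\mathrm{bif}}\simeq0.191$, and by Proposition~\ref{crit-cont} it holds for no larger weight. This range contains the reference weight $w=0.15$ of \cite{ADGMV}. If $B\to\infty$ with the other data fixed, the bound \eqref{old} tends to $0$, whereas the true stability range does not change.
\end{example}

\begin{example}\label{windows}
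In the discontinuous case, the set of globally stable weights can have arbitrarily many connected components. Let $\alpha=\beta=1$, $0<\varepsilon\leq0.05$, and
\[
q_{\min}=1,\qquad q_{\max}=2,\qquad B=2+2\varepsilon,\qquad A_1=6,\qquad A_2=4+\varepsilon,\qquad \tfrac13<w<0.45.
\]
Then $\theta_l=1+(1+\varepsilon/2)^{-2}\geq2-\varepsilon$, so $f(\theta_l)\geq L(2-\varepsilon)>2$. Also, $|G'(q^*)|=3(q^*-1)^{-3/2}\leq3(1+\varepsilon/2)^3$, so $w_{\mathrm{bif}}>0.45$. Hence $q^*$ is locally attracting for all these weights.

Moreover, $f$ has no 2-cycle. There is none in $[0,2)$, by Corollary~\ref{cor} and Proposition~\ref{basic}(a). There is none through a point $y\geq2$, because $f^2(y)\leq(1-w+w^2)B\leq\frac79B<2$.

Here $\chi(w)=\ln(1+w/\varepsilon)/(-\ln(1-w))$. This function is strictly decreasing, since its numerator is strictly concave, its denominator is convex, and both vanish at $w=0$. Suppose that $\chi(w)$ is an integer $n$. Then $L(\widehat q)=\ell_n=2<L(\theta_l)$, so $\widehat q<\theta_l$ and $f(\widehat q)=2$. By Theorem~\ref{main-disc}, $f$ is not globally stable. For slightly smaller $w$, the test point is $\ell_n$ and lies in $(q^*,2)$. Then $f(\widehat q)<\widehat q<2$, and $f$ is globally stable. Since $\chi(1/3)-\chi(0.45)\to\infty$ as $\varepsilon\to0$, the number of these alternations is unbounded.
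\end{example}

\section{Conclusion and outlook}\label{sec-7}

For $\beta\geq1$ and $w\leq\widehat w(\alpha)$, the global stability of the model \eqref{model} is decided by the multiplier at the fixed point and, if the mapping is discontinuous, by its value at the test point \eqref{test}. In the continuous case, the bifurcation weight \eqref{wbif} is thus the exact limit of global stability in this parameter range, whatever the buffer size. By Proposition~\ref{crit-cont}, the weight may then also be varied in time below any globally stable value, provided that the weights are not summable. The discontinuous case calls for more care, since Example~\ref{windows} shows that lowering the weight can destroy global stability.

We have not found a closed formula for the stability range when $w>\widehat w(\alpha)$, nor when $\beta<1$ beyond the light loads of Remark~\ref{light}. There, Proposition~\ref{crit-cont} and Theorem~\ref{crit-disc} still give necessary and sufficient conditions, and Theorem~\ref{sharp} shows that the bifurcation weight can overestimate the range. Since the benchmarks in \cite{ADGMV} use $\beta<1$, explicit bounds for this gap would be useful in tuning the drop probability.

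\end{document}
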